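# Non-linear Residual Gates Meet Arbitrary Experts: Optimal Prompt Estimation without Algebraic Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Le et al. (2024) modelled prefix tuning as a mixture of experts and proved estimation rates for their non-linear residual gate, NoRGa, under an algebraic independence condition between gate and expert. That condition fails for the constant experts of prefix tuning and for every example given with it. We remove it. For tanh, sigmoid and GELU gates with unknown scale and temperature, we give a necessary and sufficient condition, on the expert alone, for their Voronoi bound. For analytic experts, we show that the regression error is equivalent, uniformly over pairs of prompts, to an explicit moment loss. Least squares attains the rate $n^{-1/2}$ in this loss, with no logarithm. The equivalence holds locally for generic scale and temperature, and for polynomial experts it holds for every scale and temperature. It implies that, up to a constant, NoRGa is at least as sample efficient as any smooth gate, for every metric on prompts. With $L$ keys at distance $\delta$ and polynomial experts of degree $p$, NoRGa needs order $\delta^{-(4L-4)}$ samples, while the linear gate needs at least order $\delta^{-(2(p+1)L-2)}$.

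## 1 Introduction

Prefix tuning adapts a frozen attention head by appending learnable keys and values. Le et al. [1] observed that this adds new experts to a pre-trained mixture of experts (MoE). They proposed NoRGa, which replaces each prefix score $z$ by $z+\alpha\sigma(\tau z)$. Their main theorem gives the rate $(\log n/n)^{1/2}$ for a prefix expert fitted once and $(\log n/n)^{1/4}$ for one fitted several times.

That theorem leaves the statistical value of NoRGa open. Its hypothesis excludes the experts it was meant for. It treats $\alpha$ and $\tau$ as known, although the method learns them. Its constant also depends on the true prompt, so it cannot be compared with a minimax lower bound for another gate. We show that the gate itself supplies the independence that is needed, and we use this to determine how much information the data carry about the prompt.

**Contributions.** (1) We replace algebraic independence by a necessary and sufficient condition on the expert, with $(\alpha,\tau)$ unknown (Theorem 4.3). (2) For analytic experts, with no identifiability condition on them, we prove a two-sided bound that is uniform in both prompts (Theorem 4.4). (3) We deduce that NoRGa is optimal among smooth gates, and we find exact minimax rates (Corollary 4.5 and Theorem 4.6). (4) We prove a polynomial separation between NoRGa and the linear gate (Theorem A.1).

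**Notation.** We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $|\cdot|$ for the Euclidean norm or the length of a multi-index, and $d_H$ for Hausdorff distance. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants in $\lesssim$ and $\asymp$ may depend on the model and, in local statements, on the centre of the neighbourhood. Functions $\psi_i$ are *independent over* a space $\mathcal F$ if a finite sum $\sum f_i\psi_i$ with $f_i\in\mathcal F$ vanishes $\mu$-a.e. only when all $f_i=0$.

## 2 Background and Related Works

**Prefix MoE.** We observe $n$ independent pairs with $Y_i=g_{u_*}(X_i)+\varepsilon_i$. Here $X_i\sim\mu$, and $\varepsilon_i\sim\mathcal N(0,\nu^2)$ is independent of $X_i$. The law $\mu$ has a Lebesgue density and is supported in a closed ball $\mathcal X\subset\mathbb R^d$. The frozen head has $N\ge1$ known bounded measurable experts $h_j^0$ and known quadratic scores:
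$$Z_0(x)=\sum_{j=1}^Ne^{x^\top\Gamma_jx+c_j^0},\qquad P_0(x)=\sum_{j=1}^Ne^{x^\top\Gamma_jx+c_j^0}h_j^0(x),\qquad g_0=P_0/Z_0 .$$
For $\theta=(\alpha,\tau)$, put $E_\theta(z)=\exp(z+\alpha\sigma(\tau z))$. As in the experiments of [1], $\sigma$ is tanh, sigmoid or $\mathrm{GELU}(z)=z\Phi(z)$.

A prompt is a mixing measure $G=\sum_{i=1}^{\ell}w_i\delta_{(\beta_i,\eta_i)}$ with $1\le\ell\le L'$. We call the $\beta_i$ its keys. For $u=(G,\theta)$,
$$g_u=\frac{P_0+P_u}{Z_0+Z_u},\qquad Z_u(x)=\int E_\theta(\beta^\top x)\,dG,\qquad P_u(x)=\int E_\theta(\beta^\top x)h(x,\eta)\,dG. \tag{1}$$
The parameters range over compact sets:
$$w_i\in[\underline w,\overline w]\subset(0,\infty),\quad \beta_i\in\mathcal B\subset\mathbb R^d\setminus\{0\},\quad\eta_i\in\Omega\subset\mathbb R^q,\quad\theta\in\Xi\subset(\mathbb R\setminus\{0\})\times(0,\infty).$$
For the GELU gate we also assume that no two vectors of $\mathcal B$ point in opposite directions. Some such restrictions are necessary. A zero key carries no information about $\tau$, and for GELU the function $E_\theta$ is even when $\alpha\tau=-2$.

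We assume that $\eta\mapsto h(\cdot,\eta)$ is $C^2$ near $\Omega$, as a map into the bounded measurable functions with the supremum norm. The set $\mathcal U$ of all $u$ is compact under weak convergence of $G$ and convergence of $\theta$.

**The theorem of Le et al.** Let $G_*=\sum_{j=1}^Lw_j^*\delta_{\omega_j^*}$, where $\omega=(\beta,\eta)$. Assign each atom $\omega_i$ of $G$ to the cell $\mathcal V_j$ of a nearest $\omega_j^*$, and put $\Delta\omega_i=(\Delta\beta_i,\Delta\eta_i)=\omega_i-\omega_j^*$. With $k_j=\min(|\mathcal V_j|,2)$, their loss is
$$\mathcal L_1(G,G_*)=\sum_j\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\sum_j\sum_{i\in\mathcal V_j}w_i\big(|\Delta\beta_i|^{k_j}+|\Delta\eta_i|^{k_j}\big).$$
Theorem 4.3 of [1] states that $\|g_u-g_{u_*}\|\gtrsim\mathcal L_1(G,G_*)$ for known $\theta$. Its hypothesis, algebraic independence, asks for linear independence of the functions
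$$x^\zeta\Big[(1+\sigma'(\beta_j^\top x))^{|\zeta|}+\mathbf 1_{\{|\zeta|=2\}}\sigma''(\beta_j^\top x)\Big]\partial_\eta^\gamma h(x,\eta_j),\qquad|\zeta|+|\gamma|\le2 .$$
The proof uses these functions as a family indexed by $(j,\zeta,\gamma)$.

For constant experts the family contains zero. For $h=\varphi(a^\top x+b)$ with $d\ge2$ it is dependent, because $x_1\partial_{a_2}h=x_2\partial_{a_1}h$. This covers all the examples in [1].

For constant, ReLU and power experts, the conclusion fails as well. Splitting an atom into two halves with the same key and experts $(1\pm t)h$ leaves $g_u$ unchanged. Zhang and Zhang [2] found related obstructions for Gaussian MoE. The splitting works for every gate, so the lower bound for linear gates in [1, Appendix A], which also splits an atom, does not separate the two gates.

**Later work on prompts and gates.** Pointwise Voronoi rates with logarithms are known for tied keys and values [3] and for zero-initialized attention with a learned gating factor [4]. Nguyen, Ho and Rinaldo [5] treat softmax gates under strong identifiability, and a learned temperature under a joint condition on router and expert. Minimax results for contaminated MoE appear in [6]. To our knowledge, no earlier result removes the joint condition for NoRGa or proves that one gate is optimal among all smooth gates.

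**Techniques we build on.** Voronoi losses are due to Manole and Ho [7]. Cell averages and normalized differences appear in [8], and merging of MoE atoms in [9]. The rank constraint and simplex splitting used in Theorem 4.3 appear for ordinary mixtures in [10]. The exponent in Theorem 4.6 is that of Heinrich and Kahn [11], and our interpolation arguments follow Wu and Yang [12].

Identifying networks through complex singularities goes back to Fefferman [13]. The proof of Lemma 3.3(a) is the classical minimal-relation argument of differential algebra. Lemma B.2 uses the Bautin ideal method [14]. Rates without logarithms at a fixed truth are familiar in singular learning theory [15].

## 3 Connection between Non-linear Gates and Linear Independence

We first describe the classes of models, and then state the independence properties of the gate.

### 3.1 Experts and Prompts

Let $\mathcal M$ be the field of quotients of entire functions on $\mathbb C^d$. For the GELU gate, we require these entire functions to have finite order. In all cases $\mathcal M$ is closed under differentiation and contains every $\sigma(\xi^\top x)$.

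**Definition 3.1 (Model classes).** The model is

- *analytic* if $h$ is real analytic near $\mathcal X\times\Omega$ and each $h_j^0$ is real analytic near $\mathcal X$;
- *tame* if each $h_j^0$ and each $\partial^\gamma_\eta h(\cdot,\eta)$ agrees a.e. with a member of $\mathcal M$;
- *polynomial* if it is analytic and tame, and the $h(\cdot,\eta)$ are polynomials of bounded degree.

Here and below, $\gamma$ is arbitrary in analytic models, and $|\gamma|\le2$ otherwise.

Experts with one hidden layer of tanh, sigmoid or GELU units give analytic, tame models. Deep networks with these activations give analytic models. Prefix tuning itself, with linear frozen experts and constant prefix experts, is polynomial.

**Definition 3.2 (Active prompt).** Let $\kappa_a$ be the distinct keys of $G$, and put
$$W_a=\sum_{\beta_i=\kappa_a}w_i,\qquad H_a=\sum_{\beta_i=\kappa_a}w_ih(\cdot,\eta_i).$$
The prompt is *active* if $H_a\ne W_ag_0$ in $L^2(\mu)$ for some $a$.

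An inactive prompt has $g_u=g_0$ wherever its keys are placed, so its keys cannot be estimated.

A statement holds for *generic* $\theta$ if it holds for all $\tau$ outside a countable set and, given such a $\tau$, for all $\alpha$ outside a countable set. These sets may depend on $G_*$.

### 3.2 Independence Supplied by the Gate

The first lemma separates different keys.

**Lemma 3.3.** Let $\xi_1,\dots,\xi_M\in\mathbb R^d$ be nonzero and distinct up to sign, and put $s(x)=(\sigma(\xi_l^\top x))_{l\le M}$.

(a) If a finite sum $\sum_{c\in\mathbb R^M}f_ce^{c^\top s}$ with $f_c\in\mathcal M$ vanishes on a set of positive Lebesgue measure, then all $f_c=0$.

(b) Let $\mathcal F\subset L^\infty(\mu)$ have countable dimension. For all but countably many $\alpha$, the functions $e^{\alpha c^\top s}$, $c\in\mathbb Z^M$, are independent over $\mathcal F$.

The second separates derivatives at one key. Put $Q_k=E_\theta^{(k)}/E_\theta$.

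**Lemma 3.4.** Let $z=\kappa^\top x$ with $\kappa\ne0$.

(a) For every $\theta\in\Xi$, the functions $1,\sigma(\tau z),\sigma'(\tau z),Q_2(z),Q_3(z),\dots$ are independent over the polynomials. Hence so are $Q_0(z),Q_1(z),\dots$.

(b) Let $\mathcal H\subset L^\infty(\mu)$ have countable dimension. For generic $\theta$, the functions $Q_k(z)$, $k\ge0$, are independent over $\mathcal H$.

The proofs are in Appendix B.1. Parts (b) require no smoothness in $x$, which is what allows arbitrary experts.

## 4 Non-linear Residual Gates Meet Arbitrary Experts

Section 4.1 treats a fixed true prompt, as in [1]. Section 4.2 lets both prompts vary.

### 4.1 Estimation at a Fixed Prompt

**Least squares estimation.** For a closed set $\mathcal U'\subset\mathcal U$, let $\widehat u_n=(\widehat G_n,\widehat\theta_n)$ be a measurable minimizer of $\sum_i(Y_i-g_u(X_i))^2$ over $\mathcal U'$. Unless stated otherwise, $\mathcal U'=\mathcal U$.

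**Theorem 4.1 (Regression rate).** In an analytic model there is $C$ such that, for all $n$, all closed $\mathcal U'$ and all $u_*\in\mathcal U'$,
$$\mathbb E\|g_{\widehat u_n}-g_{u_*}\|^2\le C/n .$$

The proof is in Appendix B.2. To pass to parameters we use a condition that does not involve the gate.

**Definition 4.2 (Non-degenerate expert).** A parameter $\eta$ is *non-degenerate* if the relations
$$v^\top\nabla_\eta h(\cdot,\eta)+\operatorname{tr}\big(S\nabla_\eta^2h(\cdot,\eta)\big)=0\ \text{ a.e.},\qquad S\succeq0,\qquad\operatorname{rank}S\le L'-L$$
force $v=0$ and $S=0$.

We also strengthen the loss to
$$\mathcal L(u,u_*)=|\theta-\theta_*|+\sum_j\Big(\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\Big|\sum_{i\in\mathcal V_j}w_i\Delta\omega_i\Big|+\sum_{i\in\mathcal V_j}w_i|\Delta\omega_i|^2\Big).$$
It satisfies $\mathcal L\gtrsim|\theta-\theta_*|+\mathcal L_1$.

**Theorem 4.3 (Voronoi bound).** Let $G_*$ be active, with $L\le L'$ atoms and distinct keys. Suppose that the model is tame or that $\theta_*$ is generic.

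(a) If every $\eta_j^*$ is non-degenerate, then for all $u$ near $u_*$,
$$\|g_u-g_{u_*}\|\asymp\mathcal L(u,u_*). \tag{2}$$

(b) Suppose some $\eta_j^*$ is degenerate and interior to $\Omega$, with $w_j^*\ge(L'-L+1)\underline w$. Then $\|g_u-g_{u_*}\|\gtrsim\mathcal L_1(G,G_*)$ fails in every neighbourhood of $u_*$, even for $\theta=\theta_*$.

(c) In case (a), the bound (2) holds on all of $\mathcal U$ if and only if $g_u=g_{u_*}$ forces $u=u_*$. In a tame model, $g_u=g_{u_*}$ holds exactly when $\theta=\theta_*$ and $G$ has the same triples $(\kappa_a,W_a,H_a)$ as $G_*$.

The proof is in Appendix B.3. We make three comments.

(i) Suppose the model is analytic and (2) holds on $\mathcal U$. Then $\mathbb E\mathcal L(\widehat u_n,u_*)^2\lesssim1/n$. So $\alpha$, $\tau$, the cell masses and the cell averages converge at rate $n^{-1/2}$, and all atoms converge at rate $n^{-1/4}$ or faster.

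(ii) The theorem gives the rates claimed in [1] for GELU experts, whenever the frozen experts are analytic and tame. Let $h=\mathrm{GELU}(y)$, where $y=a^\top x+b$ and $a\neq0$. With $\bar x=(x,1)$, the relation in Definition 4.2 reads
$$(v^\top\bar x)(\Phi(y)+y\phi(y))+(\bar x^\top S\bar x)(2-y^2)\phi(y)=0 .$$
Since $\Phi(y)$ and $\phi(y)$ are independent over the polynomials, $v=0$ and $S=0$.

For the condition in (c), suppose $\mathrm{GELU}(y)=\sum\pi_i\mathrm{GELU}(y_i)$, with affine $y_i$ and a positive probability vector $\pi$. Take Laplacians. Exponentials of quadratics that differ by more than a constant are independent over the polynomials, so the indices with $y_i=\pm y$ carry mass one. The identity $\mathrm{GELU}(-y)=\mathrm{GELU}(y)-y$ excludes the minus sign.

(iii) Outside the tame class, exceptional values of $\theta$ do occur. Fix $\theta_0$ and $w$, and take $L=L'=1$ and
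$$h(x,\eta)=g_0(x)+1+\frac{Z_0(x)}{wE_{\theta_0}(\eta^\top x)} .$$
This expert is non-degenerate. Yet at $\theta_0$, every prompt $w\delta_{(\beta,\beta)}$ gives the function $g_0+1$.

### 4.2 Uniform Rates and Optimality of the Gate

We now allow degenerate experts and repeated keys. Define
$$\mathcal D_{\rm key}(G,G')^2=\sum_{k=0}^{2L'-1}\Big\|\int(\beta^\top x)^k\,d(G-G')\Big\|^2,$$
$$\mathcal D(G,G')^2=\mathcal D_{\rm key}(G,G')^2+\sum_{k=0}^{2L'-1}\Big\|\int(\beta^\top x)^kh(x,\eta)\,d(G-G')\Big\|^2 .$$
A *smooth gate* is any positive function $\widetilde E\in C^{2L'-1}(\mathbb R)$. We write $\widetilde g_G$ for (1) with $\widetilde E$ in place of $E_\theta$. The linear gate is $\widetilde E=\exp$.

**Theorem 4.4 (Exact loss).** Let the model be analytic.

(a) Every smooth gate satisfies $\|\widetilde g_G-\widetilde g_{G'}\|\lesssim\mathcal D(G,G')$ for all $G,G'$.

(b) Let $G_*$ be active and $\theta_*$ generic. Then $u_*$ has a neighbourhood $U$ such that, for all $u,u'\in U$,
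$$\|g_u-g_{u'}\|\asymp|\theta-\theta'|+\mathcal D(G,G'). \tag{3}$$

(c) Let the model be tame, $G_*$ active and $\theta_*$ arbitrary. Then $u_*$ has a neighbourhood $U$ such that, for all $u\in U$ and all $u'\in\mathcal U$,
$$\|g_u-g_{u'}\|\gtrsim|\theta-\theta'|+\mathcal D_{\rm key}(G,G').$$
If the model is polynomial, (3) holds for all these pairs.

The proof is in Appendix B.4. If every prompt is active, compactness extends (c) to all of $\mathcal U\times\mathcal U$.

By (a), no smooth gate reveals more about the prompt than $\mathcal D$ measures. By (3), NoRGa reveals all of it. This gives the following optimality property.

**Corollary 4.5 (Optimality among gates).** In an analytic model, let $\mathcal U'$ be a closed set on which (3) holds. For every smooth gate $\widetilde E$ and every $\gamma>0$, there is an integer $K$ such that the following holds for all $n$, all $\epsilon$ and every Borel pseudometric $\ell$ on prompts.

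Suppose that, under $\widetilde E$, some estimator using $n$ samples has $\ell$-error at most $\epsilon$ with probability at least $3/4$, for every prompt occurring in $\mathcal U'$. Then, under NoRGa with unknown $\theta$, least squares over $\mathcal U'$ using $Kn$ samples has $\ell$-error at most $2\epsilon$ with probability at least $1-\gamma$, for every $u\in\mathcal U'$.

For the keys, the optimal rate does not depend on the expert. Let $\mathcal K(G)$ be the set of keys of $G$.

**Theorem 4.6 (Minimax rate for keys).** Let the model be analytic and tame, and let $G_*$ be active with $L$ atoms and distinct keys. Put $m=L'-L+1$. Suppose that $w_1^*>m\underline w$ and that $\mathcal B$ contains a segment centred at $\beta_1^*$. For every sufficiently small neighbourhood $U$ of $u_*$,
$$\inf_{\widehat{\mathcal K}}\sup_{u\in U}\mathbb E_u\,d_H\big(\widehat{\mathcal K},\mathcal K(G)\big)\asymp n^{-1/(4m-2)} .$$
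The estimator $\mathcal K(\widehat G_n)$ attains this rate, and $\sup_{u\in U}\mathbb E_u|\widehat\theta_n-\theta|^2\lesssim1/n$.

Both results are proved in Appendix B.5. Appendix A shows that the advantage in Corollary 4.5 over the linear gate can be arbitrarily large.

## 5 Conclusion

NoRGa needs no algebraic independence condition. For analytic experts and generic scale and temperature, it is locally as informative as any smooth gate. For polynomial experts, this holds at every scale and temperature.

Our results cover the three activations used in [1], and the constants are not explicit in $d$ or $L'$. We prove a strict advantage over the linear gate for polynomial experts of degree at least one, and we claim none for constant experts. The dependence on dimension and the transition $\alpha\to0$ are left open.

---

# Supplement

Appendix A compares NoRGa with the linear gate. Appendix B proves the results of Sections 3 and 4.

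## A Statistical Suboptimality of the Linear Gate

Consider a polynomial model with $L'=L\ge2$ and $h(x,\eta)=\sum_{|\gamma|\le p}\eta_\gamma x^\gamma$. Assume that $0$ is interior to $\Omega$, that $\underline w<\overline w$, that $\mathcal B$ contains a segment, and that $g_0$ is not a polynomial.

Let $\mathcal U_\delta$ consist of the $u$ whose prompt has $L$ keys at mutual distances at least $\delta$. The loss is the Hausdorff distance between the estimated and true sets $\{\eta_1,\dots,\eta_L\}$. Let $R_{\rm NoRGa}$ and $R_{\rm lin}$ be the minimax risks over this class under the two gates.

**Theorem A.1.** Uniformly in $n$ and in all sufficiently small $\delta$,
$$R_{\rm NoRGa}\asymp\min\{1,\ n^{-1/2}\delta^{-(2L-2)}\},\qquad R_{\rm lin}\gtrsim\min\{1,\ n^{-1/2}\delta^{-((p+1)L-1)}\}.$$
Least squares over $\mathcal U_\delta$ attains the first rate.

Thus the exponent for NoRGa does not depend on the degree of the experts. For $p\ge1$, reaching a given small error under the linear gate takes more samples by a factor of order at least $\delta^{-2((p-1)L+1)}$.

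Our lower bounds use Le Cam's two-point method [19, Ch. 2]. The Kullback–Leibler divergence between the sample laws for $g$ and $g'$ is $n\|g-g'\|^2/(2\nu^2)$. If it is bounded, the minimax risk is at least a constant times the distance between the two parameters. We also need the following construction.

**Lemma A.2.** Let $t_i=2i$ and $\pi=m^{-1}\sum_{i=1}^m\delta_{t_i}$. For small $\epsilon>0$ there is a probability measure $\pi_\epsilon=\sum_{i=1}^m\pi_i'\delta_{t_i'}$ with the same moments as $\pi$ up to order $2m-2$, such that $\max_i|\pi_i'-1/m|\lesssim\epsilon$ and $\max_i|t_i'-t_i|\asymp\epsilon$.

*Proof.* Consider the map from weights and locations to the moments of orders $0,\dots,2m-1$. Its Jacobian at $\pi$ is a confluent Vandermonde matrix with rescaled columns, so it is invertible. By the inverse function theorem, an $O(\epsilon)$ perturbation raises the last moment by $\epsilon$ and fixes the others. Integrating $t^{m-1}\prod_i(t-t_i)$ against $\pi_\epsilon-\pi$ gives $\epsilon\lesssim\max_i|t_i'-t_i|$. ∎

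*Proof of Theorem A.1.*

**Upper bound.** Every prompt is active, because $g_0$ is not a polynomial. Theorems 4.1 and 4.4(c) therefore give $\mathbb E\mathcal D(\widehat G_n,G)\lesssim n^{-1/2}$, uniformly in $\delta$ and the truth.

Take two prompts $G,G'$ from the class and an atom $(\beta_i',\eta_i')$ of $G'$. Let $\beta_j$ be a key of $G$ nearest to $\beta_i'$. The keys $\beta$ of the other $2L-2$ atoms lie at distance at least $\delta/2$ from $\beta_i'$. Put $f_x(z)=\prod_\beta(z-\beta^\top x)$, with the product over those keys. Then
$$\int f_x(\beta^\top x)\big[h(x,\eta)-h(x,\eta_j)\big]\,d(G'-G)=w_i'f_x(\beta_i'^\top x)\big[h(x,\eta_i')-h(x,\eta_j)\big].$$
The left side has norm $\lesssim\mathcal D(G,G')$. For polynomials of bounded degree, compactness of the unit sphere shows that the norm of a product is at least a constant times the product of the norms. So the right side has norm $\gtrsim\delta^{2L-2}|\eta_i'-\eta_j|$.

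Exchanging $G$ and $G'$ shows that the loss is $\lesssim\delta^{-(2L-2)}\mathcal D(G,G')$. The loss is also bounded, which gives the claim.

**Lower bound for NoRGa.** Let the segment in $\mathcal B$ have centre $\kappa$ and unit direction $e$. Fix $w\in(\underline w,\overline w)$ and a small $c>0$. Send $t$ to the atom with key $\kappa+\delta te$ and constant expert $ct$. Let $G$ and $G'$ be the images of $Lw\pi$ and $Lw\pi_\epsilon$, from Lemma A.2 with $m=L$.

Both prompts lie in the class, and their distance is $\asymp\epsilon$. The integral $\int t^k\,d(\pi_\epsilon-\pi)$ is zero for $k\le2L-2$ and $O(\epsilon)$ for larger $k$. The binomial theorem then gives $\mathcal D(G,G')\lesssim\epsilon\delta^{2L-2}$. Apply Theorem 4.4(a) and Le Cam's method, with a common $\theta$ and with $\epsilon$ a small multiple of $\min\{1,n^{-1/2}\delta^{-(2L-2)}\}$.

**Lower bound for the linear gate.** Write the residue of $t\mapsto e^{ty}\prod_{l\le L}(t-t_l)^{-(p+1)}$ at $t_i$ as $q_i(y)e^{t_iy}$, where $q_i$ is a real polynomial of degree at most $p$. Expanding $e^{ty}$ and integrating over a large circle gives
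$$\sum_iq_i(y)e^{t_iy}=O\big(|y|^{(p+1)L-1}\big)\qquad(y\to0).$$
Moreover $p!\,q_L(0)$ is the $p$-th derivative of $\prod_{l<L}(t-t_l)^{-(p+1)}$ at $t_L$. This is nonzero, since every term in the Leibniz formula has sign $(-1)^p$.

Give both prompts the keys $\kappa+\delta t_ie$ and the weights $w$. Let the experts be $0$ in the first and $\epsilon q_i(\delta e^\top x)$ in the second. Their distance is at least $\epsilon|q_L(0)|$. Their denominators agree, and their numerators differ by $O(\epsilon\delta^{(p+1)L-1})$. Le Cam's method, with $\epsilon$ a small multiple of the claimed rate, finishes the proof. ∎

## B Proofs of the Main Results

We use throughout that a real analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure. With $\Delta P=P_u-P_{u'}$ and $\Delta Z=Z_u-Z_{u'}$, we also have
$$(Z_0+Z_u)(g_u-g_{u'})=\Delta P-g_{u'}\Delta Z. \tag{4}$$
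The factor $Z_0+Z_u$ is bounded above and away from zero.

### B.1 Proofs of Lemmas 3.3 and 3.4

The following observation turns a dependence for each parameter value into a single structured dependence.

**Lemma B.1.** Let $\psi_1(x,t),\dots,\psi_r(x,t)$ be bounded and measurable in $x$, and continuous in $t$ on an interval. Suppose they are linearly dependent in $L^2(\mu)$ for every $t$. Then there are functions $c_i(t)$, not all identically zero, such that for a.e. $x$,
$$\sum_ic_i(t)\psi_i(x,t)=0\quad\text{for all }t .$$
Each $c_i$ is a polynomial in the functions $\psi_k(x_l,\cdot)$, for finitely many fixed points $x_l$.

*Proof.* Discard trailing functions until $r$ is minimal. The Gram determinant equals $\frac1{r!}\int\det[\psi_i(x_l,t)]^2\,d\mu^{\otimes r}$. So for almost every tuple $(x_1,\dots,x_r)$, the determinant vanishes at all rational $t$, and hence at all $t$.

By minimality, the minor formed from $\psi_1,\dots,\psi_{r-1}$ is nonzero at some $t$ for a set of $(x_1,\dots,x_{r-1})$ of positive measure. Fix such a tuple using Fubini's theorem, and expand the determinant along the remaining point $x_r=x$. For $r=1$, take $c_1=1$. ∎

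**Proof of Lemma 3.3(a).** After clearing denominators, the relation holds on all of $\mathbb R^d$. Take a nontrivial relation with the fewest terms and divide it by one of them:
$$1+\sum_{c\ne0}f_ce^{c^\top s}=0 .$$
Each partial derivative is a shorter relation with coefficients in $\mathcal M$, so it is trivial. Thus every $f_ce^{c^\top s}$ is constant, and $e^{c^\top s}\in\mathcal M$ for some $c\ne0$.

Restrict to a real line $x=tv$ on which the denominator is not identically zero and the numbers $a_l=\xi_l^\top v$ have distinct nonzero moduli. Put $\psi(t)=\sum_lc_l\sigma(a_lt)$, omitting terms with $c_l=0$. Then $e^\psi$ extends meromorphically to $\mathbb C$, so its logarithmic derivative $\psi'$ has only simple poles.

For tanh and sigmoid, the term with the largest $|a_l|$ has a pole nearer to the origin than any pole of the other terms. There $\psi'$ has a double pole, a contradiction.

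For GELU, $e^\psi$ is entire and is a quotient of entire functions of finite order, so it has finite order. By Hadamard's factorization theorem, $\psi$ is a polynomial. But
$$\psi''(t)=\sum_lc_la_l^2(2-a_l^2t^2)\phi(a_lt)$$
tends to zero as $t\to+\infty$. It is not identically zero, because the term with the smallest $|a_l|$ dominates. This is again a contradiction. ∎

**Proof of Lemma 3.3(b).** Fix a countable basis of $\mathcal F$. It suffices to treat finitely many basis elements $f_i$ and finitely many $c$. The Gram determinant of the functions $f_ie^{\alpha c^\top s}$ is analytic in $\alpha$, so we need only show that it is not identically zero.

Suppose it is. Lemma B.1 gives, for a.e. $x$ and all $\alpha$,
$$\sum_ce^{\alpha c^\top s(x)}\sum_ib_{ci}(\alpha)f_i(x)=0 .$$
The $b_{ci}$ are not all zero, and each is a linear combination of exponentials $e^{\lambda\alpha}$ with $\lambda$ in a fixed finite set $\Lambda$.

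For $c\ne c'$, the analytic function $(c-c')^\top s$ is non-constant by part (a). So it avoids $\Lambda-\Lambda$ for a.e. $x$. For such $x$, different $c$ contribute different exponentials in $\alpha$, and each inner sum vanishes. Independence of the $f_i$ now gives $b_{ci}\equiv0$ for all $c$ and $i$, a contradiction. ∎

**Proof of Lemma 3.4(a).** After a linear change of coordinates, $z=x_1$. Comparing monomials in the other coordinates reduces the claim to polynomials in $z$. We have $Q_0=1$ and
$$Q_{k+1}=Q_k'+(1+\alpha\tau\sigma'(\tau z))Q_k . \tag{5}$$

For tanh and sigmoid, $\sigma$ is transcendental over the rational functions, and $\sigma'$ is a quadratic polynomial in $\sigma$. By (5), $Q_k$ is a polynomial in $\sigma(\tau z)$ of degree exactly $2k$. The listed functions thus have the distinct degrees $0,1,2,4,6,\dots$.

For GELU, put $y=\tau z$. Liouville's theorem that $\Phi$ is not elementary [16] implies that $y,\phi(y),\Phi(y)$ are algebraically independent. By (5), $Q_k$ is a polynomial in these functions, of degree exactly $k$ in $\Phi$. Hence the coefficients of the $Q_k$ with $k\ge2$ vanish in any relation. The remaining functions $1$, $y\Phi$ and $\Phi+y\phi$ are independent over $\mathbb R[y]$.

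The last assertion follows from $Q_1=1+\alpha\tau\sigma'(\tau z)$. ∎

**Proof of Lemma 3.4(b).** Again fix finitely many basis elements $f_i$ and finitely many $k$. By (5), $Q_k$ is a polynomial of degree $k$ in $\alpha$, with leading coefficient $(\tau\sigma'(\tau z))^k$. The Gram determinant of the $f_iQ_k(z)$ is therefore a polynomial in $\alpha$. Its top coefficient is a power of $\tau$ times the Gram determinant of the $f_i\sigma'(\tau z)^k$. The latter is analytic in $\tau$, so it suffices to show that it is not identically zero.

Suppose it is. Lemma B.1 gives, for a.e. $x$ and all $\tau>0$,
$$\sum_k\Big[\sum_ib_{ki}(\tau)f_i(x)\Big]\sigma'(\tau\kappa^\top x)^k=0 .$$
The $b_{ki}$ are not all zero. They lie in the field $\mathbb K$ generated over $\mathbb R$ by $\tau$ and the functions $\tau\mapsto\sigma^{(r)}(\tau y_l)$, $r\ge0$, for finitely many numbers $y_l$. This field is closed under differentiation and has finite transcendence degree.

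Since the $f_i$ are independent, some bracket is a nonzero element of $\mathbb K$ for all $x$ in a set of positive measure. As $\kappa^\top X$ has a density, $\tau\mapsto\sigma'(\tau y)$ is algebraic over $\mathbb K$ for uncountably many $y\ne0$. Its derivative is then algebraic over $\mathbb K$ as well.

For tanh and sigmoid, this makes $e^{\tau y}$ algebraic over $\mathbb K$. For GELU, it makes $e^{-\tau^2y^2/2}$ algebraic over $\mathbb K$. Choose infinitely many such $y$ for which the numbers $y$, respectively $y^2$, are linearly independent over $\mathbb Q$. The corresponding exponentials are algebraically independent, contradicting the finite transcendence degree. ∎

### B.2 Proof of Theorem 4.1

We use Cartan's theorem on division with bounds [17, Ch. II, §D] in the following form. Let $a_1,\dots,a_r$ be holomorphic on an open set $V_1\ni v_0$. There are a neighbourhood $V_2$ of $v_0$ and a constant $C$ with this property: every bounded holomorphic $a$ on $V_1$ whose germ at $v_0$ lies in the ideal generated by the $a_i$ satisfies $|a|\le C(\sup_{V_1}|a|)\max_i|a_i|$ on $V_2$.

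**Lemma B.2.** Let $F(v,x)$ be real analytic near $V\times\mathcal X$, with $V$ compact. There are a complex neighbourhood $O$ of $\mathcal X$ and a constant $C$ such that $\sup_O|F(v,\cdot)|\le C\|F(v,\cdot)\|$ for all $v\in V$.

*Proof.* For some $\varrho>0$, the function $F$ extends boundedly and holomorphically to the union of the polydiscs of radius $3\varrho$ centred in $V\times\mathcal X$. Cover $\mathcal X$ by finitely many open polydiscs of radius $\varrho$ with centres $x_l\in\mathcal X$. Their union $O$ is connected. Write
$$F(v,x)=\sum_\gamma a_{l\gamma}(v)(x-x_l)^\gamma .$$
Cauchy's inequality gives $|a_{l\gamma}|\lesssim(2\varrho)^{-|\gamma|}$ on a fixed complex neighbourhood of $V$.

The ring of germs at any $v_0\in V$ is Noetherian, so finitely many of the $a_{l\gamma}$ generate the ideal of all of them. Cartan's theorem and a finite cover of $V$ give $K$ such that, for $v\in V$,
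$$|a_{l\gamma}(v)|\lesssim(2\varrho)^{-|\gamma|}\Lambda(v),\qquad\Lambda(v)=\max_{l',\,|\gamma'|\le K}|a_{l'\gamma'}(v)| .$$
Summing the series gives $\sup_O|F(v,\cdot)|\lesssim\Lambda(v)$.

Suppose $\|F(v_n,\cdot)\|/\Lambda(v_n)\to0$. By Montel's theorem, a subsequence of $F(v_n,\cdot)/\Lambda(v_n)$ converges locally uniformly on $O$. The limit has a nonzero Taylor coefficient and vanishes $\mu$-a.e., which is impossible. Hence $\Lambda(v)\lesssim\|F(v,\cdot)\|$. ∎

Apply the lemma to $g_u-g_{u'}$, once for each pair of atom counts. The class
$$\mathcal S=\{(g_u-g_{u'})/\|g_u-g_{u'}\|:\ g_u\ne g_{u'}\}$$
is then uniformly bounded on a complex neighbourhood of $\mathcal X$. After multiplication by a fixed smooth cutoff equal to one on $\mathcal X$, the functions $f$ and $f^2$, for $f\in\mathcal S$, are bounded in the Sobolev space $H^d(\mathbb R^d)$. This space has a bounded reproducing kernel $k_x$. Put
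$$T_1=\sup_{f\in\mathcal S}\Big|\frac1n\sum_i\varepsilon_if(X_i)\Big|,\qquad T_2=\sup_{f\in\mathcal S}\Big|\frac1n\sum_if(X_i)^2-1\Big| .$$
These are at most constant multiples of the Hilbert norms of $\frac1n\sum_i\varepsilon_ik_{X_i}$ and $\frac1n\sum_i(k_{X_i}-\mathbb Ek_X)$. Hence $\mathbb ET_1^2+\mathbb ET_2^2\lesssim1/n$.

Let $r=\|g_{\widehat u_n}-g_{u_*}\|$. The least squares inequality gives $r^2(1-T_2)\le2rT_1$. If $T_2\le1/2$, then $r\le4T_1$. Otherwise $r\lesssim1\le2T_2$. So $r\lesssim T_1+T_2$, and the theorem follows. ∎

### B.3 Proof of Theorem 4.3

We first prove a linearized form of identifiability. Let $G_*$ be active, possibly with repeated keys, and let $(\kappa_a,W_a,H_a)$ be its triples. Write $z_a=\kappa_a^\top x$, $\theta_*=(\alpha,\tau)$ and $E=E_{\theta_*}$.

Let $\mathcal H$ be the algebra generated by the polynomials and the functions $\partial^\gamma_\eta h(\cdot,\eta)$ at the atoms of $G_*$. Let $\mathcal F$ be the algebra generated by $\mathcal H$, $Z_0$, $P_0$, the $e^{z_a}$ and all $\sigma^{(k)}(\tau z_a)$. Both have countable dimension. The first does not depend on $\theta_*$, and the second does not depend on $\alpha$.

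Choose vectors $\xi_l$ among the $\tau\kappa_a$ that represent them up to sign. The generic $\theta_*$ of Section 4 are those for which Lemma 3.3(b) applies to $\mathcal F$, and Lemma 3.4(b) applies to $\mathcal H$ and every $\kappa_a$.

**Lemma B.3.** Let $\dot\theta=(\dot\alpha,\dot\tau)\in\mathbb R^2$, and let $B_{ak}$ be homogeneous polynomials of degree $k$, finitely many of them nonzero. Put
$$\lambda_a=\dot\alpha\,\sigma(\tau z_a)+\dot\tau\,\alpha z_a\sigma'(\tau z_a),\qquad B_a=\sum_kQ_k(z_a)B_{ak}+W_a\lambda_a,\qquad B=\sum_aE(z_a)B_a. \tag{6}$$
Suppose that $A=\sum_aE(z_a)A_a$ equals $g_{u_*}B$ a.e. Assume either that the model is tame and all $A_a\in\mathcal M$, or that $\theta_*$ is generic and all $A_a\in\mathcal F$. Then $\dot\theta=0$, and all $B_{ak}$ and $A_a$ vanish.

*Proof.* Each $E(z_a)$ is a constant multiple of $e^{z_a}e^{\alpha c_a^\top s}$, where $c_a$ is a signed standard basis vector. The $c_a$ are distinct: opposite keys give opposite signs for tanh and sigmoid, and they are excluded for GELU.

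Multiplying $A=g_{u_*}B$ by $Z_0+Z_{u_*}$ gives
$$\sum_aE(z_a)(Z_0A_a-P_0B_a)+\sum_{a,b}E(z_a)E(z_b)(W_bA_a-H_bB_a)=0 .$$
The vectors $c_a$ have $\ell^1$ norm $1$, while the $c_a+c_b$ have $\ell^1$ norm $0$ or $2$. Lemma 3.3 therefore gives $A_a=g_0B_a$ for each $a$. It follows that $(g_{u_*}-g_0)B=0$.

By activity and Lemma 3.3, the function
$$Z_0(Z_0+Z_{u_*})(g_{u_*}-g_0)=\sum_aE(z_a)(Z_0H_a-P_0W_a)$$
is nonzero on a set of positive $\mu$-measure. Since $B$ is analytic, $B=0$. Lemma 3.3(a) gives $B_a=0$, and so $A_a=0$.

Written out, $B_a=0$ says
$$(B_{a0}+B_{a1})+W_a\dot\alpha\,\sigma(\tau z_a)+\alpha(\tau B_{a1}+W_a\dot\tau z_a)\sigma'(\tau z_a)+\sum_{k\ge2}Q_k(z_a)B_{ak}=0 .$$
Every coefficient vanishes by Lemma 3.4(a). Homogeneity gives $B_{a0}=B_{a1}=0$, and then $\dot\tau=0$. ∎

**Local part.** We prove (a). Let $u_n\to u_*$ with $\mathcal L_n=\mathcal L(u_n,u_*)>0$. The weights are bounded below, so every fitted atom approaches a true one, and $\mathcal L_n\to0$. It suffices to find a subsequence along which $\|g_{u_n}-g_{u_*}\|/\mathcal L_n$ has a finite positive limit.

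**Step 1: Limiting coefficients.** Along a subsequence, the cells are fixed and the following limits exist, with sums over $i\in\mathcal V_j$:
$$\frac{\theta_n-\theta_*}{\mathcal L_n}\to\dot\theta,\qquad\frac{\sum w_i-w_j^*}{\mathcal L_n}\to b_j,\qquad\frac{\sum w_i\Delta\omega_i}{\mathcal L_n}\to\binom{r_j}{v_j},$$
$$\frac{\sum w_i\Delta\omega_i\Delta\omega_i^\top}{2\mathcal L_n}\to\Sigma_j=\begin{pmatrix}T_j&C_j\\C_j^\top&S_j\end{pmatrix}\succeq0 .$$
By the definition of $\mathcal L$, these limits are not all zero. Centring the $\Delta\omega_i$ at their weighted mean changes the last numerator by $O(\mathcal L_n^2)$. Hence $\operatorname{rank}\Sigma_j\le|\mathcal V_j|-1\le L'-L$.

**Step 2: Taylor expansion.** Write $h_j=h(\cdot,\eta_j^*)$. Expand to first order in $\theta$ and to second order in $\omega$. The remainders are $o(\mathcal L_n)$ uniformly in $x$, so
$$(Z_{u_n}-Z_{u_*})/\mathcal L_n\to B,\qquad(P_{u_n}-P_{u_*})/\mathcal L_n\to A=\sum_jE(z_j)A_j .$$
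Here $B$ is given by (6) with $B_{j0}=b_j$, $B_{j1}=r_j^\top x$ and $B_{j2}=x^\top T_jx$, and
$$A_j=B_jh_j+2Q_1(z_j)\,x^\top C_j\nabla h_j+v_j^\top\nabla h_j+\operatorname{tr}(S_j\nabla^2h_j).$$
By (4), the ratio tends to $\|(A-g_{u_*}B)/(Z_0+Z_{u_*})\|$, which is finite.

**Step 3: The limit is positive.** Otherwise Lemma B.3 shows that $\dot\theta$, $b_j$, $r_j$, $T_j$ and $A_j$ all vanish. Since $\Sigma_j\succeq0$ and $T_j=0$, we get $C_j=0$. The equation $A_j=0$ is now the relation in Definition 4.2, so $v_j=0$ and $S_j=0$. This contradicts Step 1.

**Necessity.** We prove (b). Let $(v,S)\ne0$ satisfy the relations in Definition 4.2 at $\eta_j^*$. If $S=0$, replace $\eta_j^*$ by $\eta_j^*+tv$. Then $\mathcal L_1\asymp t$, while the regression function changes by $o(t)$.

If $S$ has rank $r\ge1$, a linear image of a regular simplex gives vectors $\zeta_0,\dots,\zeta_r$ with
$$\sum_i\zeta_i=0,\qquad\sum_i\zeta_i\zeta_i^\top=2(r+1)S .$$
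Split atom $j$ into $r+1$ atoms of equal weight at $(\beta_j^*,\eta_j^*+t\zeta_i+t^2v)$. Then $\mathcal L_1\asymp t^2$, while $\Delta Z=0$ and $\Delta P=o(t^2)$.

**Global part.** If (2) holds on $\mathcal U$, then $g_u=g_{u_*}$ forces $u=u_*$. Conversely, assume this implication. By compactness, $\|g_u-g_{u_*}\|$ is bounded away from zero outside any neighbourhood of $u_*$. The same is true of $\mathcal L$, and both are bounded above. So (2) extends to $\mathcal U$. The rest of (c) is the next lemma, whose converse is immediate from (1).

**Lemma B.4 (Identifiability).** In a tame model, let $G$ be active and $g_u=g_{u'}$ a.e. Then $\theta=\theta'$, and $G$ and $G'$ have the same triples $(\kappa_a,W_a,H_a)$.

*Proof.* Let the $\xi_l$ represent all vectors $\tau\kappa_a$ and $\tau'\kappa_b'$ up to sign. Each gate of $u$ is the exponential of an affine function times $e^{c^\top s}$, where $c=\pm\alpha e_l$ for a standard basis vector $e_l$. Call $c$ its frequency. The same holds for $u'$ with $\alpha'$. Within one prompt, distinct keys have distinct frequencies.

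Put $R=P_u-g_0Z_u$ and $R'=P_{u'}-g_0Z_{u'}$. The hypothesis says
$$R(Z_0+Z_{u'})=R'(Z_0+Z_u).$$
By Lemma 3.3(a), the coefficients of each $e^{c^\top s}$ on the two sides agree. So for a.e. $x$ the identity remains true when $s(x)$ is replaced by $s(x)+t(1,\dots,1)$, for any $t\in\mathbb C$.

By activity, $R(x)\ne0$ on a set of positive measure. Fix such an $x$, and note that $R'(x)\neq0$ too. After the replacement, $R/(Z_0+Z_u)$ becomes $f(e^{|\alpha|t})$, where
$$f(y)=\frac{r_+y+r_-/y}{Z_0(x)+d_+y+d_-/y},\qquad r_++r_-=R(x),\qquad d_++d_-=Z_u(x).$$
This rational function has degree at most two, and
$$\frac1{f(y)}-\frac1{f(-y)}=\frac{2Z_0(x)}{r_+y+r_-/y}. \tag{7}$$
In particular $f$ is not even, and so not constant. If $f(\zeta y)\equiv f(y)$, counting preimages gives $\zeta=\pm1$, and hence $\zeta=1$. The periods of $f(e^{|\alpha|t})$ are therefore exactly $2\pi i\mathbb Z/|\alpha|$.

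The same function of $t$ arises from $u'$. Hence $|\alpha|=|\alpha'|$, and the two rational functions coincide. Evaluating (7) at $y=1$ gives $R(x)=R'(x)$, and then $Z_u(x)=Z_{u'}(x)$.

These equalities hold on a set of positive measure. By Lemma 3.3(a), the terms of $Z_u$ and $Z_{u'}$ match in pairs of equal frequency:
$$W_aE_\theta(\kappa_a^\top x)=W_b'E_{\theta'}(\kappa_b'^\top x),\qquad\tau'\kappa_b'=\pm\tau\kappa_a .$$
For GELU the minus sign is excluded. In every case, equality of the frequencies implies that $\alpha\sigma(\tau\kappa_a^\top x)-\alpha'\sigma(\tau'\kappa_b'^\top x)$ is constant. Taking logarithms gives $\kappa_a=\kappa_b'$. Thus $\tau=\tau'$, $\alpha=\alpha'$ and $W_a=W_b'$. Finally, $R=R'$ and Lemma 3.3(a) give $H_a=H_b'$. ∎

### B.4 Proof of Theorem 4.4

**Upper bounds.** Fix $x$ and interpolate $\widetilde E$ at the distinct scores $\beta^\top x$ of the atoms of $G$ and $G'$. There are at most $2L'$ of them. In Newton's formula, the divided differences are bounded by derivatives of $\widetilde E$ on a fixed interval. So the interpolating polynomial has degree at most $2L'-1$ and uniformly bounded coefficients.

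Replacing $\widetilde E$ by this polynomial changes neither $\Delta P(x)$ nor $\Delta Z(x)$. Hence $\|\Delta P\|+\|\Delta Z\|\lesssim\mathcal D(G,G')$, and (4) proves (a). The constant is uniform over the gates $E_\theta$, and $g_u$ is Lipschitz in $\theta$. This gives the upper bound in (3).

**Lower bounds.** Let $\mathcal R^2$ denote $|\theta-\theta'|^2+\mathcal D^2$ when proving (3), and $|\theta-\theta'|^2+\mathcal D_{\rm key}^2$ when proving the key bound.

We use the curve selection lemma [18]. Let a set be defined by finitely many strict inequalities between functions that are real analytic near a point of its closure. Then some real analytic arc starts at that point and lies in the set for all small $t>0$.

**Step 1: Reduction to an arc.** If the bound fails, there are $u_n\to u_*$ and $u_n'$ with
$$\|g_{u_n}-g_{u_n'}\|^2<\mathcal R(u_n,u_n')^2/n .$$
In case (b), also $u_n'\to u_*$. Pass to a subsequence along which the atom counts are fixed and all parameter vectors converge. In case (c), Lemma B.4 shows that the limit of $u_n'$ has the same $\theta$ and the same triples as $u_*$. In both cases every key converges to some $\kappa_a$.

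The functions $\|g_u-g_{u'}\|^2$ and $\mathcal R^2$ are real analytic in the parameter vectors near the limit. Apply curve selection to
$$\{(u,u',\epsilon):\ \|g_u-g_{u'}\|^2<\epsilon\mathcal R^2\}$$
at the limit point, where $\epsilon=0$. We obtain analytic arcs $u(t)$ and $u'(t)$ along which $\mathcal R>0$ for small $t>0$, and $\|g_u-g_{u'}\|=o(\mathcal R)$. The arcs need not stay in $\mathcal U$, since we apply the earlier lemmas only at $t=0$.

**Step 2: Leading coefficients.** Let $\Delta G_a(t)$ be the part of $G(t)-G'(t)$ whose keys tend to $\kappa_a$. For $k\ge0$, put
$$\mathsf B_{ak}(t)=\frac1{k!}\int\big((\beta-\kappa_a)^\top x\big)^k\,d\Delta G_a(t),\qquad\mathsf A_{ak}(t)=\frac1{k!}\int\big((\beta-\kappa_a)^\top x\big)^kh(x,\eta)\,d\Delta G_a(t).$$
These are analytic in $t$ and are $O(t^k)$.

Let $\rho$ be the least order of vanishing at $t=0$ among $\theta-\theta'$ and all $\mathsf B_{ak}$. When proving (3), include all $\mathsf A_{ak}$ in this minimum. The binomial theorem shows that $\rho$ is finite and that $\mathcal R=O(t^\rho)$.

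Denote the coefficients of $t^\rho$ by $\dot\theta$, $B_{ak}$ and $A_{ak}$. Those included in the minimum are not all zero. Each $B_{ak}$ is a homogeneous polynomial of degree $k$, and it vanishes for $k>\rho$.

Now write
$$\Delta Z=\int E_{\theta'}(\beta^\top x)\,d(G-G')+\int(E_\theta-E_{\theta'})(\beta^\top x)\,dG, \tag{8}$$
and expand $E_{\theta'}$ to order $\rho$ around each $z_a$. This gives $\Delta Z=t^\rho B+O(t^{\rho+1})$, with $B$ as in (6). By (4) and Step 1,
$$\Delta P=t^\rho g_{u_*}B+o(t^\rho)\quad\text{in }L^2(\mu). \tag{9}$$

**Step 3: The key bound.** In a tame model, the chain rule shows that every Taylor coefficient of $\Delta P$ in $t$ has the form $\sum_aE(z_a)A_a$ with $A_a\in\mathcal M$. By (9), Lemma B.3 applies to the coefficient of $t^\rho$. It gives $\dot\theta=0$ and $B_{ak}=0$ for all $a$ and $k$, contradicting Step 2.

**Step 4: The full bound.** Now all $\mathsf A_{ak}$ are $O(t^\rho)$. Expanding $\Delta P$ as in (8) shows that its coefficient of $t^\rho$ is $\sum_aE(z_a)A_a$, where
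$$A_a=\sum_kQ_k(z_a)A_{ak}+\lambda_aH_a .$$
In case (b), all limiting atoms are atoms of $G_*$, so $A_{ak}\in\mathcal H$ and $A_a\in\mathcal F$. In a polynomial model, the $A_{ak}$ are polynomials and $A_a\in\mathcal M$.

By (9) and Lemma B.3, we have $\dot\theta=0$, all $B_{ak}=0$, and $\sum_kQ_k(z_a)A_{ak}=0$ for each $a$. Lemma 3.4 then gives $A_{ak}=0$ for all $a$ and $k$. This contradicts Step 2. ∎

### B.5 Proofs of Corollary 4.5 and Theorem 4.6

**Proof of Corollary 4.5.** Let $G$ and $G'$ occur in $\mathcal U'$, with $\ell(G,G')>2\epsilon$. The assumed estimator shows that their sample laws under $\widetilde E$ have total variation distance at least $1/2$. Pinsker's inequality gives $\|\widetilde g_G-\widetilde g_{G'}\|^2\ge\nu^2/n$. By Theorem 4.4(a), $\mathcal D(G,G')^2\ge c/n$, with $c$ independent of $\ell$, $\epsilon$ and $n$.

Under NoRGa, Theorem 4.1 and (3) give $\mathbb E\mathcal D(\widehat G_{Kn},G)^2\le C/(Kn)$. Markov's inequality yields
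$$\mathbb P\big(\ell(\widehat G_{Kn},G)>2\epsilon\big)\le C/(cK),$$
which is at most $\gamma$ for large $K$. ∎

**Proof of Theorem 4.6.** Theorems 4.1 and 4.4(c) give
$$\sup_{u\in U}\mathbb E_u\big[|\widehat\theta_n-\theta|^2+\mathcal D_{\rm key}(\widehat G_n,G)^2\big]\lesssim1/n .$$
Put $\Delta=d_H(\mathcal K(G),\mathcal K(G'))$. By Jensen's inequality, the upper bound follows once we show that $\mathcal D_{\rm key}(G,G')\gtrsim\Delta^{2m-1}$ for all $u\in U$ and all $G'$.

Let $\Delta>0$, and let $\kappa$ be a key of one prompt at distance $\Delta$ from the key set of the other. Choose a unit vector $e$ such that $|e^\top(\beta-\kappa)|\ge c|\beta-\kappa|$ for all keys $\beta$ of both prompts. A union bound for a random direction gives such an $e$, with $c=c(d,L')>0$.

Let $I$ be the open interval of radius $c\Delta$ around $e^\top\kappa$. Put $f(y)=\prod(y-e^\top\beta)$, with the product over the keys for which $e^\top\beta\notin I$. This polynomial has degree at most $2L'-1$ and bounded coefficients. It has constant sign on $I$ and vanishes at every projected key of the other prompt. Since all norms on polynomials of bounded degree are equivalent,
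$$\mathcal D_{\rm key}(G,G')\gtrsim\Big|\int f(e^\top\beta)\,d(G-G')\Big|\ge\underline w\,|f(e^\top\kappa)| .$$

Every factor of $f(e^\top\kappa)$ has modulus at least $c\Delta$. This proves the claim when $\Delta$ exceeds a fixed small constant. Otherwise, for small $U$, the keys of both prompts form clusters around the $L$ points $\beta_j^*$, and each prompt meets every cluster. Each prompt therefore has at most $m$ keys in any cluster. At most $2m-1$ factors come from the cluster of $\kappa$, and the others are bounded below. The claim follows.

For the lower bound, take $\pi$ and $\pi_\epsilon$ from Lemma A.2, with a fixed small $\epsilon$. Let $e$ now be the direction of the segment centred at $\beta_1^*$. Replace the first atom of $G_*$ by the image of $w_1^*\pi$, or of $w_1^*\pi_\epsilon$, under
$$t\mapsto(\beta_1^*+\delta te,\ \eta_1^*).$$
For small $\delta$, both prompts, paired with $\theta_*$, lie in $U$. Their key sets are at distance $\asymp\delta$, and the matching moments give $\mathcal D\lesssim\delta^{2m-1}$. Theorem 4.4(a) and Le Cam's method, with $\delta$ a small multiple of $n^{-1/(4m-2)}$, complete the proof. ∎
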